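# The Worst-case Rate of Stochastic Annealing for Planar Object Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how fast annealing by spatial birth-and-death processes approaches the maximum posterior probability in object recognition, uniformly in the size of the image. We treat finite spaces of digitized planar objects with bounded, locally additive log likelihood ratios and a penalty on crowding. The objects either have bounded diameter, or are connected and cannot form large grids. With $N$ measuring the local resolution of object space, a single schedule gives a normalized error of order $\sqrt{\log N/\log t}$ at time $t$. Once $N$ exceeds an absolute constant, no control of the temperature does better, even if it reheats or reacts to the current state. The example uses a hard core prior and five shapes of short line segment. For equal discs we prove the same lower bound for deterministic cooling schedules, when $N$ is at least a fixed power of the inverse error. Finally, cooling is a polynomial-time approximation scheme for packing a class of connected shapes if and only if the class contains no large grids.

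*AMS Mathematics Subject Classification:* 60D05, 60J27, 60K35, 62F15, 68W25.
*Keywords & Phrases:* cooling schedule, expander code, maximum a posteriori estimation, residual energy, separator, spatial birth-and-death processes, stochastic annealing.

## Introduction

In [16], Van Lieshout proposed to recognize overlapping objects in a noisy image by running spatial birth-and-death processes at a falling temperature, and proved convergence to the set of maximum a posteriori (MAP) configurations. As in the classical theory [10, 11] and in later work on point processes [6, 23], this is a limit theorem for one fixed image. The behaviour on realistic images was left open. Exact MAP estimation is NP-hard, so the natural question is how the error decays with the running time when the image is arbitrarily large.

We show that for a fixed planar model satisfying the conditions of section 1, the worst-case error is at most of order $(\log t)^{-1/2}$. It is attained with a temperature of the same order. We also exhibit a fixed model for which no way of steering the temperature improves on this rate.

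Huse and Fisher [13] argued heuristically that residual energies of disordered systems decay like a power of $1/\log t$. Sasaki and Hajek [20] proved that annealing approximates maximum matchings in polynomial time. Chen et al. [5] obtained lower bounds for independent sets in general and bipartite graphs, some valid for adaptive schedules, and asked what happens in planar graphs. Skachkov and Dorn [22] recently showed, using separator divisions, that the Metropolis process is an efficient approximation scheme on minor-free graphs. This is the closest result to our upper bound. Overlap graphs, however, contain large cliques, and we shall see that the exponent of the running time must then depend on the accuracy. We know of no earlier matching upper and lower bounds for the rate.

The upper bound combines the exchange argument of geometric local search [4, 19] with the $L^2$ method of Holley and Stroock [12]. See [18] for another approach to chains that have not mixed. The lower bound borrows heavily weighted decoys from [5] and long alternating paths from [20]. We arrange these paths as the wires of an expander code [9, 21] drawn in the plane, much as in [3, 17], and control each wire by Lipschitz percolation [7].

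Section 1 describes the models and section 2 states the results. The upper bound is proved in sections 3 and 4, and the lower bound for arbitrary temperature controls in section 5. Section 6 treats discs and grids, and section 7 discusses what remains open.

## 1 Preliminaries

### 1.1 Notation

Image space $T$ is a finite subset of $\mathbb Z^2$. Object space $U$ is a finite set with a reference measure $\nu$, and $u\in U$ occupies a nonempty set $R(u)\subseteq T$. Two distinct objects *overlap* if they share a pixel. Connectedness of a subset of $U$ refers to this relation.

A *packing* is a set of pairwise non-overlapping objects, and $\alpha$ is the largest size of a packing. It measures the area of the image in units of objects. The *resolution* is a number $N\ge2$ such that
$$1/N\le\nu(u)\le N,\qquad u\text{ overlaps fewer than }N\text{ objects},$$
for all $u\in U$. In particular $|U|\le N\alpha$.

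For data $\mathbf y$, likelihood $f$ and prior density $p$, put
$$F(\mathbf x)=\log\frac{f(\mathbf y\mid\mathbf x)\,p(\mathbf x)}{f(\mathbf y\mid\emptyset)\,p(\emptyset)},\qquad \Gamma(\mathbf x)=\max F-F(\mathbf x),\qquad \mathbf x\subseteq U .$$
The class $K=\{F>-\infty\}$ is assumed to be hereditary. We write $\Delta(\mathbf x,u)=F(\mathbf x\cup\{u\})-F(\mathbf x)$ and $\nu(\mathbf x)=\prod_{u\in\mathbf x}\nu(u)$.

### 1.2 Spatial birth-and-death processes

Fix $k\in[0,1]$. At temperature $H$, the transitions between $\mathbf x$ and $\mathbf x\cup\{u\}\in K$ have the rates of [16],
$$\nu(u)\,e^{k\Delta(\mathbf x,u)/H}\quad\text{(birth)},\qquad e^{(k-1)\Delta(\mathbf x,u)/H}\quad\text{(death)}.$$
They are in detailed balance with the unnormalized measure $\pi(\mathbf x)=\nu(\mathbf x)e^{-\Gamma(\mathbf x)/H}$. The flow across the edge $e=\{\mathbf x,\mathbf x\cup\{u\}\}$ is
$$c_e=\nu(\mathbf x\cup\{u\})\exp\big(-[k\Gamma(\mathbf x\cup\{u\})+(1-k)\Gamma(\mathbf x)]/H\big).\tag{1}$$
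The state at time $t$ is denoted by $X_t$. For the constant death rate procedure ($k=1$), the expected number of transitions up to time $t$ is at most $(2t+1)|U|$. Time is therefore proportional to the number of transitions per object.

A *cooling schedule* is a deterministic non-increasing function $H_t\in(0,\infty]$. A *temperature control* is any predictable process $H_t\in(0,\infty]$ that is bounded away from zero on bounded intervals. It may depend on the whole past and on extra randomness.

### 1.3 Object models

A *$q$-grid* consists of two disjoint packings of $q$ objects each, such that every object of one overlaps every object of the other.

**Definition 1** *A model is* **regular**, *with parameters $A>0$ and integers $D,q\ge1$, if the following hold.*

*(A) If $\mathbf x,\mathbf z\in K$ are disjoint and no object of $\mathbf x$ overlaps one of $\mathbf z$, then $F(\mathbf x\cup\mathbf z)=F(\mathbf x)+F(\mathbf z)$.*

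*(B) If $\mathbf x\cup\{u\}\in K$ and $u\notin\mathbf x$ overlaps $d$ objects of $\mathbf x$, then*
$$-A(1+d)\le\Delta(\mathbf x,u)\le A(1-d/D).$$

*(G) Either all $R(u)$ have diameter at most $q$, or all $R(u)$ are 4-connected and $U$ contains no $q$-grid.*

**Remarks**

1. Condition (A) holds for blur-free independent noise combined with a Markov overlapping object prior, or with a nearest-neighbour Markov prior for the connected component relation [1].

2. Take a Strauss prior with parameters $\beta$ and $0<\gamma<1$. Let $h_\xi$ be the log likelihood ratio at pixel $\xi$, and put $a=|\log\beta|+\max_u\sum_{\xi\in R(u)}|h_\xi|$. Then (B) holds with $A=\max(a,|\log\gamma|)$ and $D=\lceil A/|\log\gamma|\rceil$. For a hard core prior take $A=a$ and $D=1$. For fixed shapes and finitely many grey levels, these constants do not depend on the data or on the size of the image.

3. Digitized discs of arbitrary radii satisfy (G) with an absolute $q$, as one sees by comparing areas near the smallest disc of a grid. Long horizontal and vertical bars do not.

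4. Suppose that object space is continuous, that the posterior depends on objects only through their pixel sets, and that it forbids two objects with the same pixel set. Then the pixel sets evolve as above, with $\nu(u)$ the Lebesgue measure of the parameters that produce $R(u)$.

The *packing model* has $F(\mathbf x)=|\mathbf x|$ on packings and $F=-\infty$ elsewhere. It is the hard core model in which all objects are equally well supported, and it satisfies (A) and (B) with $A=D=1$. An object of integer mass $N$ is then equivalent to $N$ copies of mass one.

With $\lambda=e^{1/H}\ge1$, the rates of the packing model for general $k$ are $\lambda^{k-1}\le1$ times those for $k=1$. By a time change, our lower bounds need only be proved for $k=1$. In that case each object dies at rate $1$, and each absent object that overlaps no present one is born at rate $\nu(u)\lambda$.

## 2 Rate of convergence

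**Theorem 1** *For a regular model there are constants $\kappa$ and $C$, depending only on $D$ and $q$, with the following property. Let*
$$H_t=\frac{\kappa A}{\sqrt{\log N\,\log t}}\qquad(t\ge N),$$
*the earlier temperatures being arbitrary. Then for every $k$, every initial state, all $t\ge N^C$ and all $z\ge0$,*
$$\mathbb P\left(\Gamma(X_t)\ge CA\,(\alpha+z)\sqrt{\frac{\log N}{\log t}}\right)\le N^{-z}.$$

Thus an error of $\epsilon A\alpha$ is reached in time $N^{O(1/\epsilon^2)}$, whatever the size of the image. For a fixed image, the law of $X_t$ concentrates on the MAP solutions as $t\to\infty$.

**Theorem 2** *There are absolute constants $N_0$ and $c>0$ with the following property. For every integer $N\ge N_0$ and every $t\ge N$, there is a packing model of resolution $N$ such that, for every $k$ and every temperature control, the process started from the empty scene satisfies*
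$$\mathbb P\left(\min_{s\le t}\Gamma(X_s)<c\,\alpha\sqrt{\frac{\log N}{\log t}}\right)\le\frac1t .$$
*Its objects are translates of five digital line segments of at most $64$ pixels.*

These models are regular with $A=D=1$ and $q=64$. Hence Theorem 1 is sharp in both $N$ and $t$.

**Theorem 3** *There is an absolute constant $C$ with the following property. For all integers $L\ge2$ and $N\ge L^C$, there is a packing model of resolution $N$, consisting of digitized discs of one fixed radius, such that for every $k$ and every cooling schedule the process started from the empty scene satisfies*
$$\mathbb P\Big(\Gamma(X_s)\ge\frac{\alpha}{2L}\ \text{ for all }s\le N^{L(L-1)/4}\Big)\ge\frac12 .$$

**Corollary 4** *Let $\mathcal R$ be a class of finite 4-connected pixel sets. Consider packing models with counting measure, $|U|\ge2$ and objects from $\mathcal R$, repetitions allowed. Start from the empty scene.*

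*(a) If $\mathcal R$ contains no $q$-grid, there is $C=C(q)$ such that for $0<\epsilon<1$ the schedule of Theorem 1, with $N=|U|$, gives $|X_t|\ge(1-\epsilon)\alpha$ at time $t=|U|^{C/\epsilon^2}$ with probability at least $1-|U|^{-\alpha}$.*

*(b) If $\mathcal R$ contains $q$-grids for all $q$, then for every $C$ there is a model in which, under any cooling schedule, $|X_s|\le\alpha/2$ for all $s\le|U|^C$ with probability at least $1/2$.*

## 3 Exchanging objects

In sections 3 and 4 the model is regular and, after rescaling, $A=1$. Constants depend only on $D$ and $q$. Fix a MAP configuration $\mathbf o$.

Call $u\in\mathbf x$ *crowded* if it overlaps at least $2D$ objects of $\mathbf x$. By (B), deleting a crowded object raises $F$ by at least $1$, so $\mathbf o$ has none. A configuration without crowded objects is a union of $2D$ packings, by greedy colouring. Deleting crowded objects one at a time gives the first of the bounds
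$$|\mathbf x|\le2D\alpha+\Gamma(\mathbf x),\qquad\Gamma(\mathbf x)\le2N^2\alpha\qquad(\mathbf x\in K).\tag{2}$$
The second follows from $-N\le\Delta\le1$ and $|U|\le N\alpha$.

### 3.1 Separators

We use two results of Lee [15, Theorems 1.1 and 1.2] on the intersection graph of $n$ connected subsets of a planar graph. If it has $e$ edges, the removal of $O(\sqrt e+1)$ vertices leaves components of at most $2n/3$ vertices. If it has no subgraph $K_{s,s}$, $s\ge2$, then $e=O(ns\log s)$.

**Lemma 5** *There is $\sigma\ge1$ with the following property. If $W\subseteq U$ is a union of $4D$ packings and $Y\subseteq W$, then $W$ has a partition $S,V_1,V_2$ with no overlap between $V_1$ and $V_2$, with $|S|\le\sigma\sqrt{|W|}$, and with $|V_i\cap Y|\le\frac23|Y|$ for $i=1,2$.*

**Proof:** In the connected case of (G), a subgraph $K_{4Dq,4Dq}$ of $W$ would contain a $q$-grid. So $W$ has $O(|W|)$ overlapping pairs. In the bounded case, enlarge each object to a square of side $q+1$. Since each pixel lies in at most $4D$ objects of $W$, the squares have $O(|W|)$ intersecting pairs. In both cases every subset of $W$ of size $n$ has a separator of size $O(\sqrt n)$.

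Remove a separator, and repeat within the component containing more than half of $Y$, as long as there is one. The sizes decrease geometrically, so $O(\sqrt{|W|})$ objects are removed. Each remaining component contains at most half of $Y$. The components can therefore be gathered into two classes containing at most two thirds each. □

The next lemma is Frederickson's division [8], with a proof for our setting.

**Lemma 6** *Let $W$ be a union of $4D$ packings and $\sqrt r\ge12\sigma$. Then $W$ is covered by connected subsets $W_j$ of size at most $r$, such that every overlapping pair of $W$ lies in some $W_j$. If $Z_j$ denotes the set of objects of $W_j$ that also lie in another $W_i$, then*
$$|Z_j|\le12\sigma\sqrt r,\qquad\sum_j|Z_j|\le\frac{40\sigma|W|}{\sqrt r},\qquad\sum_j|W_j|\le3|W|.$$

**Proof:** To *split* a set is to replace it by the sets $V_1\cup S$ and $V_2\cup S$ of Lemma 5. This adds $|S|$ to the excess $E=\sum|W_j|-|W|$, and $\sum|Z_j|\le2E$ at all times.

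First split every set of size $n>r$, taking $Y$ to be the whole set. The new sizes $n_1,n_2$ lie in $[n/3,3n/4]$ and satisfy $n\le n_1+n_2\le n+\sigma\sqrt n$. Hence $\sqrt{n_1}+\sqrt{n_2}\ge\frac43\sqrt n$. By induction, a set of size $n\ge r/3$ generates an excess of at most $12\sigma n/\sqrt r-6\sigma\sqrt n$. This stage therefore ends with $E\le12\sigma|W|/\sqrt r$.

Next put $s=\sigma\sqrt r$, and split any set with $b=|Z_j|>12s$, taking $Y=Z_j$. The new sets have $b_1,b_2\le\frac23b+s$ shared objects, with $b_1+b_2\le b+2s$. So each split lowers $\sum_j(|Z_j|-6s)_+$ by at least $3s$, and raises $E$ by at most $s$. At the end $E\le20\sigma|W|/\sqrt r$.

Finally replace each set by its connected components. □

### 3.2 Paths

A *path* is a sequence of states in $K$ linked by births and deaths.

**Lemma 7** *Let $\mathbf a,\mathbf b\in K$ lie in a union of $4D$ packings, and let $n=|\mathbf a\cup\mathbf b|$. There is a path from $\mathbf a$ to $\mathbf b$ through subsets of $\mathbf a\cup\mathbf b$, with $|\mathbf a|+|\mathbf b|$ transitions, on which*
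$$F\ge\min(F(\mathbf a),F(\mathbf b))-6\sigma\sqrt n .$$

**Proof:** We use induction on $n$, the case $n=0$ being trivial. Apply Lemma 5 with $W=Y=\mathbf a\cup\mathbf b$. Write $\mathbf a_i=\mathbf a\cap V_i$, $\mathbf b_i=\mathbf b\cap V_i$ and $\theta=\min(F(\mathbf a),F(\mathbf b))-|S|$.

A deletion lowers $F$ by at most $1$. So we can go from $\mathbf a$ to $\mathbf a_1\cup\mathbf a_2$, and from $\mathbf b_1\cup\mathbf b_2$ to $\mathbf b$, with $F\ge\theta$. By (A),
$$F(\mathbf b_1\cup\mathbf a_2)+F(\mathbf a_1\cup\mathbf b_2)=F(\mathbf a_1\cup\mathbf a_2)+F(\mathbf b_1\cup\mathbf b_2)\ge2\theta .$$
Hence one of the two mixed configurations has $F\ge\theta$. Pass through it, changing one side at a time by the induction hypothesis. Then $F\ge\theta-6\sigma\sqrt{2n/3}$ throughout, and $1+6\sqrt{2/3}<6$. □

A *move* consists of a self-avoiding path from a state $\mathbf x$ to a state $\mathbf x'$, a connected set of objects called its *support*, outside which nothing changes, and a weight $\omega>0$.

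**Lemma 8** *There are constants $C_1$ and $C_2\ge4$ with the following property. Let $0<\epsilon\le1$, $r=\lceil(C_1/\epsilon)^2\rceil$ and $H=\epsilon/(C_2\log N)$. Every $\mathbf x\in K$ with $\Gamma(\mathbf x)\ge\epsilon\alpha$ is the start of a family of moves with distinct supports and total weight at least $\epsilon\alpha/2$. Each of these moves satisfies the following.*

*(i) Its support has size $s\le r$, it has at most $2r$ transitions, and $F\ge F(\mathbf x)-18\sigma\sqrt r$ along it.*

*(ii) $\omega\le4DrN$ and $\omega\,e^{-(F(\mathbf x')-F(\mathbf x))/H}\le\epsilon N^{-10s}$.*

**Proof:** Let $\mathbf x$ have $c$ crowded objects, and let $\mathbf x^\circ$ consist of the others. Apply Lemma 6 to $W=\mathbf x^\circ\cup\mathbf o$, noting that $|W|\le4D\alpha$. The sets $P_j=W_j\setminus Z_j$ partition $W\setminus\bigcup Z_j$, and there is no overlap between different $P_j$. Put
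$$\omega_j=F(\mathbf o\cap P_j)-F(\mathbf x^\circ\cap P_j)-|Z_j| .$$
By (B), $\Delta\ge-2D$ within $\mathbf x^\circ$, so $\omega_j\le3Dr$. By (A) and (B),
$$F(\mathbf o)\le\sum_jF(\mathbf o\cap P_j)+\sum_j|Z_j|,\qquad F(\mathbf x)\ge\sum_jF(\mathbf x^\circ\cap P_j)-2D\sum_j|Z_j|-Nc .$$
Take $C_1=2560D^2\sigma$. Then $4D\sum|Z_j|\le\epsilon\alpha/4$, and therefore
$$\sum_j\omega_j+Nc\ge\tfrac34\epsilon\alpha .$$

Let $\eta=\epsilon/(48D)$. Discard the indices with $\omega_j<\eta|W_j|$, which contribute at most $\epsilon\alpha/4$. Discard also those for which $P_j$ contains a crowded object of $\mathbf x$, or an object overlapping one. There are at most $Nc$ of these. The remaining indices satisfy
$$\sum_{j\ \mathrm{remaining}}\omega_j+4DrN\,c\ge\epsilon\alpha/2 .$$

For each crowded $u$, take the move that deletes $u$, with support $\{u\}$ and weight $4DrN$. It raises $F$ by at least $1$. Since $e^{-1/H}=N^{-C_2/\epsilon}$, it satisfies (ii) when $C_2$ is large.

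For each remaining $j$, first delete $\mathbf x\cap Z_j$. Now $\mathbf x\cap P_j=\mathbf x^\circ\cap P_j$, and no object of $P_j$ overlaps one of $\mathbf x\setminus W_j$. By (A), we may use Lemma 7 to change $\mathbf x\cap P_j$ into $\mathbf o\cap P_j$. Erase loops, and give the move support $W_j$ and weight $\omega_j$. It satisfies (i) and raises $F$ by at least $\omega_j\ge\eta s$. For large $C_2$ we have $\eta/H\ge11\log N$, so
$$\omega_je^{-\omega_j/H}\le\eta s\,e^{-\eta s/H}\le\epsilon N^{-10s}.$$

The supports are distinct, because each remaining $P_j$ is nonempty, lies in no other $W_i$, and contains no crowded object. □

## 4 Stochastic annealing

### 4.1 A functional inequality

For $g:K\to\mathbb R$ let $\mathcal E(g)=\sum_ec_e(\nabla_eg)^2$, where $\nabla_eg$ is the difference of $g$ across the edge $e$. The following inequality replaces the spectral gap. Its constant improves with the size of the image.

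**Lemma 9** *There is $C_3$ such that, for $\epsilon$ and $H$ as in Lemma 8 and all $g$,*
$$\sum_K\pi g^2\le2\sum_{\Gamma<\epsilon\alpha}\pi g^2+\frac{N^{C_3/\epsilon^2}}{\alpha}\,\mathcal E(g).$$

**Proof:** For each move of Lemma 8, the Cauchy–Schwarz inequality gives
$$g(\mathbf x)^2\le2g(\mathbf x')^2+4r\sum_{e\text{ on the move}}(\nabla_eg)^2 .$$
Multiply by $\omega\pi(\mathbf x)$ and sum over all moves from all $\mathbf x$ with $\Gamma(\mathbf x)\ge\epsilon\alpha$.

A move is determined by its support $V$, the set $\mathbf x\cap V$, and any one state on it. At most $N^{2s}$ connected sets of size $s$ contain a given object, as one sees by walking around a spanning tree. So there are at most $N^{3s}$ moves through a given state whose support has size $s$ and contains a given object. The values of $\nu$ at two states of such a move differ by a factor of at most $N^s$.

By (ii), the moves ending at a given $\mathbf x'$ satisfy
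$$\sum\omega\pi(\mathbf x)\le\pi(\mathbf x')\,|U|\,\epsilon\sum_{s\ge1}N^{-6s}\le\tfrac18\epsilon\alpha\,\pi(\mathbf x').$$
By (i) and (1), the moves using a given edge $e$ satisfy
$$\sum\omega\pi(\mathbf x)\le4DrN\cdot N^{4r+1}e^{18\sigma\sqrt r/H}\,c_e .$$
Since $r=O(\epsilon^{-2})$ and $\sqrt r/H=O(\epsilon^{-2}\log N)$, we obtain for a suitable $C_3$
$$\frac{\epsilon\alpha}2\sum_{\Gamma\ge\epsilon\alpha}\pi g^2\le\frac{\epsilon\alpha}4\sum_K\pi g^2+\frac\epsilon4N^{C_3/\epsilon^2}\mathcal E(g).$$
Rearranging gives the result. □

### 4.2 Proof of Theorem 1

Put $\epsilon_t=\sqrt{2C_3\log N/\log t}$ and $H_t=\epsilon_t/(C_2\log N)$. This defines $\kappa$, and $N^{C_3/\epsilon_t^2}=\sqrt t$. All estimates below hold once $t\ge N^C$ for a large enough $C$. In particular $\epsilon_t\le1$.

Let $\mu_t$ be the law of $X_t$, let $\pi_t$ be the measure $\pi$ at temperature $H_t$, and put $Q(t)=\sum\mu_t^2/\pi_t$. By the forward equation and detailed balance,
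$$Q'(t)=-2\mathcal E(\mu_t/\pi_t)+(1/H_t)'\sum\Gamma\mu_t^2/\pi_t .$$
By (2), the last term is at most $2N^2\alpha Q/(\kappa t)\le\alpha Q/\sqrt t$. Also by (2),
$$1/\pi_t\le M:=N^{(2D+1+C_2)\alpha}\qquad\text{on }\{\Gamma<\epsilon_t\alpha\}.$$
Lemma 9 therefore gives $\mathcal E(\mu_t/\pi_t)\ge\alpha(Q-2M)/\sqrt t$, and so
$$Q'(t)\le-\frac{\alpha}{\sqrt t}\,(Q(t)-4M).$$
Whatever the law at time $t/2$,
$$Q(t/2)\le\max1/\pi_{t/2}\le\exp\big(\alpha N\log N+2N^2\alpha/H_{t/2}\big)\le e^{\alpha\sqrt t/2}.$$
Integrating over $[t/2,t]$ yields $Q(t)\le4M+1\le5M$.

Since $1/(2H_t)\ge2\log N$, the first bound in (2) gives, for $y\ge0$,
$$\pi_t(\Gamma\ge y)\le e^{-y/(2H_t)}N^{4D\alpha}\sum_{\mathbf x\subseteq U}N^{-|\mathbf x|}\le e^{-y/(2H_t)}N^{4D\alpha}e^{\alpha}.$$
By the Cauchy–Schwarz inequality,
$$\mu_t(\Gamma\ge y)\le\sqrt{Q(t)\,\pi_t(\Gamma\ge y)}\le N^{C_4\alpha}e^{-y/(4H_t)}$$
for some constant $C_4$. Take $y=4H_t(C_4\alpha+z)\log N$. □

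## 5 Arbitrary temperature controls

In this section $k=1$ and all constants are absolute. We build a scene of $m$ wires of length about $m$. Each wire can gain one object by switching completely from decoys to targets. The decoys repair isolated switches at every temperature, so a real gain needs a positive fraction of the wires to switch together.

### 5.1 Construction

**Lemma 10** *Let $\delta=2^{-35}$ and let $m$ be a multiple of $64$. There are $16$ partitions of $\{1,\dots,m\}$ into groups of $64$ with the following property. In every set $B$ with $|B|\le2\delta m$, at most $|B|/4$ members share their group with another member of $B$ in all $16$ partitions.*

**Proof:** Choose the partitions independently and uniformly. Place the $s$ members of $B$ one at a time. Each lands in a group containing an earlier member with conditional probability at most $128s/m$. If $B$ violates the property, this happens at least $s/8$ times in each partition. So the probability that some $B$ violates it is at most
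$$\sum_{1\le s\le2\delta m}\Big(\frac{em}s\Big)^s\Big[2^s\Big(\frac{128s}m\Big)^{s/8}\Big]^{16}\le\sum_{s\ge1}3^{-s}<1 .\qquad\square$$

Put $\ell=32m$. Give each *wire* $w\in\{1,\dots,m\}$ a row $y_w(i)\in\{1,\dots,m\}$ in each column $i=0,\dots,\ell$. We require that different wires have different rows, that $|y_w(i+1)-y_w(i)|\le1$, and that in column $jm$ each group of the $j$th partition occupies consecutive rows. This is possible because any permutation of $m$ rows is a product of $m$ rounds of disjoint adjacent transpositions (odd–even sorting). There are three kinds of object.

- The *target* $a_{w,i}$, $0\le i\le\ell$, has mass $1$ and pixels $(3i+s,y_w(i))$, $s=0,1,2$.
- The *link* $p_{w,i}$, $1\le i\le\ell$, has mass $N$ and pixels $(3i-1,y_w(i-1))$ and $(3i,y_w(i))$.
- For each group of the $j$th partition there is a *check* of mass $N$, with pixels $(3jm+1,y_w(jm))$ for $w$ in the group.

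Links and checks are called *decoys*. The targets form a packing, so $\alpha\ge m(\ell+1)$. The decoys also form a packing.

The link $p_{w,i}$ overlaps exactly $a_{w,i-1}$ and $a_{w,i}$. A check overlaps exactly the $64$ targets $a_{w,jm}$ of its group. A target overlaps at most three decoys, and there are $m/4$ checks.

### 5.2 Faults

Realize the deaths by independent unit rate Poisson processes of *marks*, one for each object. A mark removes the object if it is present. Extend the marks to negative times, when the scene is empty. Divide time into *steps* $[n\tau,(n+1)\tau)$, $n\in\mathbb Z$, where $\tau=\frac16\log N$.

A decoy is *clean* when no target overlapping it is present. An *error* at a decoy is the birth of an overlapping target while the decoy is clean. Call the pair $(p,n)$ *open* if every target overlapping the decoy $p$ has a mark in step $n-1$, and there is no error at $p$ in steps $n-1$ and $n$. Then the following holds.

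> (R) If $(p,n)$ is open, and all but at most one of the targets overlapping $p$ are absent throughout step $n-1$, then $p$ is clean throughout step $n$.

Indeed, $p$ is clean at the mark of the exceptional target, and only an error can change this.

A *site* is a triple $(w,i,n)$ with $1\le i\le\ell$. It is *clean* if $p_{w,i}$ is clean throughout step $n$. It is *blocked* if $(p_{w,i},n)$ is not open, or if $a_{w,i}$ overlaps a check $p$ and $(p,n-1)$ is not open. Applying (R) once for the first rule and twice for the second, we obtain:

> (R1) An unblocked site $(w,i,n)$ is clean if $(w,i',n-1)$ is clean for some $i'$ with $|i-i'|\le1$.
>
> (R2) An unblocked site $(w,jm,n)$ is clean if $(w',jm,n-2)$ is clean for all the other wires $w'$ in the group of $w$ in the $j$th partition.

The next lemma is the only place where the temperature enters.

**Lemma 11** *There is $c_1>0$ such that, for large $N$ and every temperature control, any $s$ given sites are all blocked with probability at most $N^{-c_1s}$.*

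**Proof:** Let $\Sigma$ be a finite set of pairs (decoy, step). During step $n$, call $p$ *watched* if $(p,n)\in\Sigma$. Define a process $Y$, initially equal to $1$, which is multiplied

- by $2$ at each death of a watched decoy,
- by $1/2$ at each birth of a watched decoy,
- by $1+N/128$ at each birth of a target that is an error at some watched decoy.

An error at $p$ can occur only while $p$ is clean and absent. At such times $p$ is born at rate $N\lambda_t$, and errors at $p$ occur at rate at most $64\lambda_t$. Their joint contribution to the drift of $Y$ is at most
$$\Big(-\tfrac12N\lambda_t+64\lambda_t\cdot\frac N{128}\Big)Y=0 .$$
Deaths contribute at most $Y$ for each watched decoy. Hence $Y_t\exp(-\int_0^t\#\{\text{watched decoys}\})$ is a nonnegative local supermartingale, and $\mathbb EY_\infty\le e^{\tau|\Sigma|}$.

In any one step, the births of a decoy exceed its deaths by at most one. One birth is an error at no more than three decoys. So if every pair in $\Sigma$ has an error, then $Y_\infty\ge2^{-|\Sigma|}(N/128)^{|\Sigma|/3}$. By Markov's inequality this has probability at most $(11N^{-1/6})^{|\Sigma|}$.

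Any $s'$ given pairs (target, step) all lack a mark with probability $N^{-s'/6}$.

Call an error in a given pair, or a missing mark in a given pair, a *fault*. For some constant $C$, each blocked site is caused by one of at most $C$ faults, and each fault affects at most $C$ sites. If $s$ given sites are blocked, choose a cause for each, in at most $C^s$ ways. At least $s/(2C)$ of the causes are distinct and of the same type. The probability is thus at most $C^s(11N^{-1/6})^{s/(2C)}$. □

### 5.3 A single wire

For $e\ge0$, *rest* $e$ consists of the steps $(2e-1)\ell\le n<2e\ell$. *Window* $e$ consists of the $3\ell$ steps from the start of rest $e$ to the end of rest $e+1$. Let $j(e)\in\{1,\dots,16\}$ be congruent to $e+1$ modulo $16$.

Fix an integer-valued *guide* $\psi(n)\in[m,16m]$ which equals $j(e)m$ during rest $e$, and satisfies
$$|\psi(n)-\psi(n')|\le\lceil|n-n'|/2\rceil .$$
There is enough time between rests for this, since $\ell=32m$.

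Write the sites of a wire as $(i,n)$, and add unblocked sites for $i>\ell$. Call the wire *lucky* in a window if the following holds. In every finite set of its sites in the window that is 8-connected and contains all the sites $(\psi(n),n)$ of the window, the fraction of blocked sites is less than $10^{-4}$.

At most $64^L$ connected sets of size $L$ contain a given site. So by Lemma 11, any $s$ given wires, each with a given window, are all unlucky with probability at most
$$\Big[\sum_{L\ge3\ell}128^LN^{-10^{-4}c_1L}\Big]^s\le N^{-c_2\ell s}\tag{3}$$
for some $c_2>0$ and all large $N$.

**Lemma 12** *If a wire is lucky in a window, there is a function $\phi$ on the window, with values in $\{1,\dots,\ell\}$ and increments at most $1$ in absolute value, such that all sites $(\phi(n),n)$ are unblocked and $\phi(n)=\psi(n)$ for all but at most $\ell/128$ steps.*

**Proof:** We follow the construction in [7]. Start from $\phi=\psi$. Raise $\phi(n)$ by one whenever $(\phi(n),n)$ is blocked, or $\phi(n')\ge\phi(n)+2$ for some $n'=n\pm1$ in the window. No value exceeds $\ell+1$, so the procedure stops. When $\phi(n)$ is raised from $i$, we say that $(i,n)$ becomes *covered*.

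Assign parents to covered sites as follows. An unblocked site $(i,n)$ has as parent the site $(i+1,n')$ that caused the raise. A blocked site with $i>\psi(n)$ has parent $(i-1,n)$. A blocked site on the guide has none. A parent is always covered before its child. So the chain of ancestors of a covered site $(i,n)$ is self-avoiding and ends on the guide.

Suppose this chain, including $(i,n)$, has $u\ge1$ blocked and $v$ unblocked sites. It ends at height $i-(u-1)+v$, at a step within distance $v$ of $n$. That height is therefore at most $\psi(n)+\lceil v/2\rceil$, which gives
$$v\le2u-1,\qquad i-\psi(n)\le u-1 .\tag{4}$$
Take any family of disjoint chains, with $u^*$ blocked sites in all. Together with the guide they form a connected set of at most $3\ell+3u^*$ sites. Since the wire is lucky, $u^*<\ell/1024$. In particular, (4) shows that $\phi\le\psi+\ell/1024\le\ell$.

For each $n$ with $\phi(n)>\psi(n)$, take the chain of $(\psi(n),n)$, with $u_n$ blocked sites. By (4) it lies within the time interval $(n-2u_n,n+2u_n)$. Select disjoint intervals greedily, longest first. Every such $n$ is then at distance less than $4u_{n'}$ from a selected centre $n'$. The selected chains are disjoint, so the number of such $n$ is at most $8u^*<\ell/128$. □

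### 5.4 Proof of Theorem 2

Call $w$ *good* in rest $e$ if the site $(w,j(e)m,n)$ is clean for all but at most $\ell/128$ steps $n$ of that rest. Let $B_e$ be the set of wires that are not good. Rest $0$ lies at negative times, so $B_0=\emptyset$.

*Claim. Let $w$ be lucky in window $e$. Suppose that $w\notin B_e$, or that no other member of its group in partition $j(e)$ is in $B_e$. Then $w\notin B_{e+1}$, and $w$ has a clean link at all times from the end of rest $e$ to the end of rest $e+1$.*

Take $\phi$ from Lemma 12. In the first case, $(w,\phi(n),n)$ is clean for some $n$ in rest $e$, because at most $2\ell/128$ steps are excluded. In the second case, choose $n$ such that $n-2$ and $n$ lie in rest $e$, $\phi(n)=j(e)m$, and the sites $(w',j(e)m,n-2)$ of the other $63$ wires are clean. At most $64\ell/128+2<\ell$ steps are excluded, so this is possible. Then (R2) gives the same conclusion. By (R1), all later sites on the graph of $\phi$ are clean, which proves the claim.

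A *cycle* consists of $16$ consecutive windows, starting at a multiple $e_0$ of $16$. Let $V$ be the set of wires that are unlucky in at least one of them. By (3), for some $c_3>0$ and all large $N$,
$$\mathbb P(|V|>\delta m/2)\le17^mN^{-c_2\ell\delta m/2}\le N^{-c_3m^2}.$$

Suppose that $|V|\le\delta m/2$ and $|B_{e_0}|\le\delta m$, and put $B=B_{e_0}\cup V$. By the claim, $B_e\subseteq B$ for $e_0\le e\le e_0+16$. Moreover, a wire in $B_{e_0+16}\setminus V$ shares its group with another member of $B$ in all $16$ partitions. Lemma 10 gives
$$|B_{e_0+16}|\le|V|+|B|/4\le\delta m ,$$
so the hypothesis on $B_{e_0}$ passes to the next cycle.

From the end of rest $e_0$ to the end of rest $e_0+16$, every wire outside $B$ has a clean link. The targets and links of a wire form a path of $2\ell+1$ objects, whose only packing of size $\ell+1$ consists of all its targets. So a wire with a clean link contributes at most $\ell$ objects. Adding the checks, we find that during this period
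$$|X_s|\le m\ell+|B|+m/4\le m(\ell+\tfrac12)\le\Big(1-\frac1{66m}\Big)\alpha .$$

These periods cover the positive time axis, and each is longer than one time unit. Hence the bound holds for all $s\le t$ except with probability $(t+1)N^{-c_3m^2}$. Let $m$ be the least multiple of $64$ with $c_3m^2\log N\ge3\log t$. Since $t\ge N$, we have $m=O(\sqrt{\log t/\log N})$, and the theorem follows. □

## 6 Discs and grids

For cooling schedules, every local optimum that resists small exchanges can be turned into a trap.

**Lemma 13** *Consider a packing model in which $U$ is the disjoint union of two nonempty packings: $\mathbf p$, whose objects have mass $N$, and $\mathbf a$, whose objects have mass $1$. Let $n=|U|$ and $1\le v_0\le n$. Assume that*

*(i) each object of $\mathbf a$ overlaps at least two objects of $\mathbf p$;*

*(ii) any subset of $\mathbf a$ that outnumbers its neighbours in $\mathbf p$ has at least $v_0$ of them.*

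*If $N\ge n^{40}$, then for every cooling schedule the process started from the empty scene satisfies $|X_s|\le|\mathbf p|$ for all $s\le N^{v_0/4}$ with probability at least $1/2$.*

**Proof:** We may take $k=1$, and we have $n\ge3$. For a packing $\mathbf x$ let $v=|\mathbf p\setminus\mathbf x|$ and $b=|\mathbf x\cap\mathbf a|$. We must show that $b\le v$ persists.

The measure $\pi_\lambda(\mathbf x)=N^{-v}\lambda^{b-v}$ is reversible at parameter $\lambda$, and $\pi_\lambda(\mathbf p)=1$. For each $v\ge1$ there are at most $n^{6v}$ states with $b\le v+1$. By (ii), $b>v$ implies $v\ge v_0$.

Except with probability $n^2/N$, the first $|\mathbf p|$ transitions are births that produce $\mathbf p$. Divide the subsequent times with $\lambda_t\le\lambda^*:=N^{v_0/2}$ into at most $n^2\log_2N$ epochs, in each of which $\lambda_t$ stays within an interval $[\lambda_0,2^{1/n}\lambda_0]$.

Suppose an epoch starts in $\mathbf p$. The measure $(\lambda_t/\lambda_0)^n\pi_{\lambda_t}$ is non-decreasing in $t$ and invariant for the generator at time $t$. It is therefore a supersolution of the forward equation, and the law of $X_t$ is at most $2\pi_{\lambda_t}$ during the epoch. Two bounds follow.

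- The epoch ends in a state other than $\mathbf p$ with $b\le v$ with probability at most $2\sum_{v\ge1}(n^6/N)^v\le4n^6/N$.
- By detailed balance, the probability flow from $\{b\le v\}$ into $\{b>v\}$ is at most $2n\lambda^*\sum_{v\ge v_0}(n^6/N)^v\le4n\,(n^6N^{-1/2})^{v_0}$ per unit time.

Once $\lambda_t>\lambda^*$, excursions from $\mathbf p$ start at rate at most $n$. By (i), no object of $\mathbf a$ can be born unless a second death precedes the rebirth. This has probability at most $n/\lambda^*$ per excursion.

The total probability of failure by time $N^{v_0/4}$ is at most
$$\frac{n^2}N+\frac{4n^8\log_2N}N+4n\,(n^6N^{-1/4})^{v_0}+n^2N^{-v_0/4}<\frac12 .\qquad\square$$

**Proof of Theorem 3:** Use discs of diameter $0.85$, digitized with $100$ pixels per unit length. Let $\mathbf a$ have centres $(i,j)$ with $1\le i\le L$ and $1\le j\le2L$. Let $\mathbf p$ have centres $(i+\frac12,j+\frac12)$ with $1\le i<L$ and $0\le j\le2L$. Only diagonal neighbours overlap. We have $|\mathbf a|=2L^2$ and $|\mathbf p|=2L^2-L-1\le(1-\frac1{2L})\alpha$, and (i) holds.

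Let $\mathbf b\subseteq\mathbf a$ have $b_i$ discs in column $i$, and put $b_*=\min b_i$. Its neighbours between columns $i$ and $i+1$ number at least $\max(b_i,b_{i+1})$, and at least one more if this maximum is positive. Also
$$\sum_{i<L}\max(b_i,b_{i+1})\ge|\mathbf b|-b_* .$$
If $\mathbf b$ outnumbers its neighbours, then $b_*\ge1$. It then has at least $|\mathbf b|-b_*+L-1$ neighbours, which forces $b_*\ge L$. So it has at least $L(L-1)$ neighbours. Apply Lemma 13 with $v_0=L(L-1)$ and $n\le4L^2$. □

A square root trade-off of this kind for deterministic local search was found by Jartoux and Mustafa [14].

**Proof of Corollary 4:** Part (a) is Theorem 1 with $z=\alpha$.

For (b), take $q\ge2$ objects from one side of a $2q$-grid as $\mathbf p$, and the other side as $\mathbf a$. Lemma 13 applies with $v_0=q$ and $N=(3q)^{40}$, and $|\mathbf p|=\alpha/2$. Replace each object of $\mathbf p$ by $N$ copies of mass one. Then $|U|\le N^2$, so $N^{q/4}\ge|U|^{q/8}$. Choose $q\ge8C$. □

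## 7 Discussion

### 7.1 Comparison of methods

The proof of Theorem 1 also works with the temperature held at the final value $H_t$. In the worst case, therefore, neither the form of the schedule nor the choice between constant birth and constant death rate changes the order of the error. What the falling temperature provides is one schedule for all time horizons.

Theorem 2 is not confined to small images. Its proof applies to each of many disjoint copies of the scene, so the same lower bound holds for the expected relative error on arbitrarily large images.

For Strauss and hard core models with bounded objects and fixed $N$, dynamic programming on strips in the manner of Baker [2] gives an error of order $1/\log t$ with $t$ operations per pixel. So annealing has the same type of guarantee, but the logarithm of its running time is of order $\epsilon^{-2}$ instead of $\epsilon^{-1}$.

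### 7.2 Concluding remarks

The results concern the value of the posterior, not the distance to the true scene. No attempt was made to keep the constants small.

Two cases remain open. First, the wires of section 5 cross by means of diagonal segments, which are 8-connected but not 4-connected. For discs we have proved the lower bound only for cooling schedules and for $N\ge\epsilon^{-C}$, and we do not know whether reheating helps there. Second, the Dirichlet object process of [16] does not in general satisfy (A), and is not covered by Theorem 1.
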